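# MDPs with Unawareness: A Short Proof of Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with unawareness (MDPU), the decision maker has to discover some of her actions before she can use them. Halpern, Rong, and Saxena showed that she can learn to play near-optimally whenever the sum of the discovery probabilities diverges, in time polynomial in the usual parameters and in the time needed for a discovery. We give a short, self-contained proof of this guarantee. In place of their model-based algorithm we use greedy Q-learning with optimistic initial values and a step size that is constant between restarts. One telescoping sum then bounds the reward on every run, and one application of Hoeffding's inequality controls the noise. The learner needs no information about the MDP, the discovery probabilities, or the accuracy required of her.

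## 1 INTRODUCTION

A Markov decision process (MDP) normally comes with a list of the actions available to the decision maker (DM). Someone who picks up an unfamiliar game has no such list, and must divide her time between using the moves she knows and looking for others. Halpern, Rong, and Saxena [4] (HRS from now on) model her situation by adding an *explore* action, which reveals a hidden action with some probability. Their main theorem [4, Theorem 5.2] says that if these probabilities have a divergent sum, then the DM can learn to play near-optimally. It also bounds the time that she needs. She does not have to know the number of states, the number of actions, the largest reward, or the mixing time.

Their algorithm, URMAX, builds on RMAX [1], which in turn builds on $E^3$ [7]. On this route one estimates transition probabilities, shows that an accurate model predicts returns, shows that an optimistic plan either earns well or reaches an unfamiliar state-action pair, and counts how often the latter can happen. An outer loop guesses the unknown parameters and inserts periods of exploitation to pay for later guesses. We know of no other proof for MDPUs.

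Our proof needs no model and no distinction between exploring and exploiting known actions. The DM keeps a table of estimated discounted values and plays greedily. With a constant step size, each step changes the sum of the table by a fixed multiple of her prediction error. The table is bounded, so the errors have a bounded sum, and *on every run she earns nearly what the table predicts*. It remains to check that the table does not become pessimistic, which is a short induction. Unawareness is handled separately: since exploring does not change the state, she can explore for a while on arriving at a state and then continue as in an ordinary MDP.

Our statement differs from the printed one in two ways. First, we prove the guarantee for our algorithm rather than for URMAX. Some change is necessary, since the average reward of URMAX as printed can collapse infinitely often when discovery is very slow (Example 4.3). Second, the discovery time in the HRS bound depends on an upper bound $N$ on the number of states, which their theorem leaves unspecified. We take $N$ to be the number of states times the number of actions. No algorithm achieves the bound with $N$ of smaller order (Example 4.2).

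The ingredients have a long history. Even-Dar and Mansour [3] proved that greedy Q-learning [14] converges to a near-optimal policy from sufficiently large initial values, and Szita and Lőrincz [11] obtained polynomial bounds for a model-based version of this idea. Koenig and Simmons [8] used the sum of the table as a potential in deterministic domains. The link between that sum and the accumulated prediction errors also appears in [13]. Comparing Q-learning with an auxiliary noise recursion goes back at least to Tsitsiklis [12].

The closest analyses are those of Wei et al. [15] and Dong, Van Roy, and Zhou [2], who obtain average-reward guarantees from discounted Q-learning when the actions are known. We take from them the use of discounting and, from [2], the growing horizon. Following Jin et al. [6], they use exploration bonuses and step sizes that depend on visit counts. The proof in [15] must also bound the accumulated overestimate of the optimal values, and then use a further martingale bound to pass from values to rewards. Lemma 5.2 replaces both steps. The price is a worse polynomial: our cumulative loss grows as $t^{7/8}$, against roughly $t^{2/3}$ in [15] and $t^{4/5}$ in [2].

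Sections 2 and 3 give the definitions. Section 4 recalls the lower bound and gives the two examples. Section 5, which does not depend on Section 4, contains the entire proof of the main theorem. Section 6 concludes.

## 2 PRELIMINARIES

**MDPs:** We write $M=(S,A,g,P,R)$ for an MDP with finite sets $S$ of states and $A$ of actions, in which $g(s)\subseteq A$ is the nonempty set of actions available at $s$. Playing $a$ at $s$ leads to $s'$ with probability $P(s,s',a)$ and pays $R(s,s',a)\ge 0$. Let $R_{\max}$ be the largest reward, and put
$$B=\max(1,R_{\max}),\qquad N=|S||A|.$$
Policies may depend on the history. The expected average reward of a policy $\pi$ over $t$ steps from $s$ is $U_M(s,\pi,t)$, and $U_M(\pi)=\min_s\liminf_{t\to\infty} U_M(s,\pi,t)$.

**The mixing time:** Following [4, 7], a policy $\pi$ has *$\epsilon$-return mixing time at most $T$* if $U_M(s,\pi,t)\ge U_M(\pi)-\epsilon$ for all $s$ and all $t\ge T$. The supremum of $U_M(\pi)$ over these policies is $\mathrm{Opt}(M,\epsilon,T)$.

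**Discounting:** Given $H\ge1$, let $\gamma=1-1/H$. Let $V^*(s)$ be the supremum over all policies of the expectation of $\sum_{i\ge1}\gamma^{i-1}r_i$, where $r_i$ is the $i$th reward on a run from $s$. Define
$$Q^*(s,a)=\sum_{s'}P(s,s',a)\bigl(R(s,s',a)+\gamma V^*(s')\bigr).$$
Both functions take values in $[0,BH]$. Bellman's equation [9, Chapter 6] says that $V^*(s)=\max_{a\in g(s)}Q^*(s,a)$.

**Hoeffding's inequality [5]:** If $X_1,\dots,X_n$ are independent with mean 0, and $X_i$ lies in an interval of length $b_i$, then $\Pr(\sum_iX_i\le-\eta)\le\exp(-2\eta^2/\sum_ib_i^2)$ for all $\eta>0$.

Bellman's equation and Hoeffding's inequality are the only outside results used in Section 5.

## 3 MDPS WITH UNAWARENESS

We use the model of [4].

**Definition 3.1:** An MDPU consists of an underlying MDP $M$ together with the following.

- A set $S_0\subseteq S$ of states and, for $s\in S_0$, a set $g_0(s)\subseteq g(s)$ of actions of which the DM is initially aware. We write $A_0=\bigcup_{s\in S_0}g_0(s)$.
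- An *explore* action $a_0\notin A$, which is always available, leaves the state unchanged, and pays a nonnegative reward. The actions in $A$ are called *ordinary*.
- A discovery function $D(j,u)$, nondecreasing in $j$. If $j\ge1$ actions are hidden at $s$, and $a_0$ has failed $u-1$ times at $s$ since the last discovery there (or since the start), then the next play of $a_0$ at $s$ reveals one of them with probability $D(j,u)$.

The DM observes states and rewards, and can play an action at a state only if she is aware of it there. Nothing is assumed about which hidden action is revealed. Let
$$\Psi(t)=\sum_{u=1}^tD(1,u),\qquad K_0=\min\{t:\Psi(t)\ge\ln(4N/\delta)\},$$
where $0<\delta<1$. The discovery time $K_0$ is finite if $\Psi(\infty)=\infty$.

It is convenient to draw the randomness in discovery in advance. Take independent uniform variables $C(s,i,u)\in[0,1]$, for $s\in S$, $1\le i\le|A|$, and $u\ge1$, which are also independent of the transitions. We call them the *discovery coins*. The $u$th attempt at the $i$th discovery at $s$ succeeds when $C(s,i,u)<D(j,u)$, where $j\ge1$ is the number of actions then hidden at $s$.

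## 4 LIMITS ON WHAT CAN BE GUARANTEED

For completeness, we first recall why the divergence of $\Psi$ is needed. The result and the argument are those of [4, Theorems 4.3 and 4.4], with a slightly different choice of MDP.

**Proposition 4.1:** *Suppose that the DM knows that $S=S_0$, and knows $|A|>|A_0|$, $R_{\max}$, and the MDP $M_0$ formed by the actions of which she is initially aware. Suppose that $R_{\max}$ exceeds the exploration rewards and $\sup_\pi U_{M_0}(\pi)$. Let $j=1$ if $|S_0|\ge2$ and $j=|A|-|A_0|$ otherwise, and suppose that $D(j,u)\le b$ for all $u$, where $0<b<1$.*

*Then there are an MDP consistent with this knowledge with optimal average reward $R_{\max}$, a starting state, and $d>0$ with the following property. For every algorithm and every $t\le\infty$, with probability at least $(1-b)^{\sum_{u\le t}D(j,u)/b}$, the actions known after $t$ steps allow an expected long-run average of at most $R_{\max}-d$.*

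**Proof:** Call a recurrent class of a stationary policy *rich* if all its transitions pay $R_{\max}$. Some state $s_1$ has no path in $M_0$ to a rich class. Otherwise, heading for such a class and staying there would earn $R_{\max}$ from every state. Add $j$ new actions at $s_1$, each a loop paying $R_{\max}$. At every other state, let all the new actions lead to $s_1$ and pay 0. Start at $s_1$.

Without the new actions at $s_1$, no rich class is reachable, even using $a_0$. Since a finite MDP has an average-optimal stationary policy [9, Chapter 9], the best average is then $R_{\max}-d$ for some $d>0$. The probability of finding nothing at $s_1$ in $t$ steps is at least $\prod_{u\le t}(1-D(j,u))$. Finally, $1-x\ge(1-b)^{x/b}$ on $[0,b]$, by concavity of $\ln(1-x)$. ∎

For $j=1$, it follows that near-optimal play cannot be learned if $D(1,u)<1$ for all $u$ and $\Psi(\infty)<\infty$. It also follows that confidence $1-\delta$ requires $\Psi(t)\ge b\ln\delta/\ln(1-b)$.

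The next example explains our choice of $N$.

**Example 4.2:** Define $D$ by $\prod_{u\le t}(1-D(j,u))=1/\ln(t+e)$ for all $j\ge1$. Then $D(1,u)=O(1/u)$, so $\Psi(t)=\ln\ln(t+e)-O(1)$. For $\delta=1/2$, this gives $K_0=e^{O(N)}$, whatever value of $N$ is used to define $K_0$.

Take a chain of $m$ states, each with $m$ hidden actions revealed in a fixed order, and start at the first state. The last action revealed at a state leads to the next state or, at the end of the chain, is a loop paying 1. All other actions are loops, and all other rewards are 0. Then $\mathrm{Opt}(M,1/4,4m)=1$.

Earning anything requires $m^2$ discoveries. The probability of making them within $t$ steps is at most $(1-1/\ln(t+e))^{m^2}$, which is less than $1/2$ for $t\le e^{m^2}-e$. Thus no time bound polynomial in $m$ and $K_0$ is possible with $N=o(m^2)$, and in particular with $N=|S|$. ∎

The last example shows why the algorithm has to change.

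**Example 4.3:** Take one state and one ordinary action, which is known and pays 1. Let exploring pay 0, and let $\Psi(t)=\ln\ln\ln(t+e^e)$. In round $i$, URMAX guesses the value $i$ for each unknown parameter. Its learning stage lasts until $a_0$ has been played $k_i=\lceil\exp(\exp(4i/\delta))-e^e\rceil$ times. For $i>1$, it prefers $a_0$ in this stage once it has tried the paying action polynomially many times in $i$. It then exploits for at most $\mathrm{poly}(i)\,k_i^{3/2}$ steps.

At the end of the $i$th learning stage, at least $k_i$ steps have passed and the total reward is at most $\mathrm{poly}(i)\,k_{i-1}^{3/2}$. Since $\ln k_i/\ln k_{i-1}\to e^{4/\delta}>3/2$, the average reward at these times tends to 0. ∎

One cannot avoid this by asking instead for a policy that stops learning and is restarted at the initial state. If the first move leads at random to one of two absorbing states, each with its own hidden paying action, then a run discovers at most one of the two actions. The guarantee must therefore concern the DM's continuing play.

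## 5 LEARNING TO PLAY NEAR-OPTIMALLY

Our algorithm, which we call UQ, runs in phases indexed by $H=1,2,4,\dots$. It keeps an entry $Q(s,a)$ for each ordinary action $a$ known at $s$. We write $V(s)$ for the largest entry at $s$, with $V(s)=H^2$ if there is none. Ties are broken by any fixed rule.

```
UQ:
for H = 1, 2, 4, 8, ...
    γ := 1 − 1/H;  α := 1/H^5
    set all entries of Q to H^2 (new entries also start at H^2)
    repeat H^8 times, with s the current state:
        if a_0 has been played fewer than H times at s in this phase,
           or no ordinary action is known at s
        then play a_0
        else play a known ordinary action a that maximizes Q(s,a)
             observe the reward r and the next state s'
             Q(s,a) := (1 − α) Q(s,a) + α (r + γ V(s'))
```

We first dispose of unawareness. The estimate is that of [4, Lemma 5.1], followed by a union bound.

**Lemma 5.1:** *There is an event $E$, determined by the discovery coins and of probability at least $1-\delta/4$, on which $|A|K_0$ plays of $a_0$ at any state reveal all its actions.*

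**Proof:** Let $E$ be the event that for each of the $N$ pairs $(s,i)$, some $u\le K_0$ has $C(s,i,u)<D(1,u)$. A given pair fails with probability $\prod_{u\le K_0}(1-D(1,u))\le e^{-\Psi(K_0)}\le\delta/(4N)$. Since $D(j,u)\ge D(1,u)$, on $E$ each discovery takes at most $K_0$ attempts. ∎

Now fix $H\ge B$. A *Q-run* is a sequence of $n\le H^8$ steps of the **else** branch in $M$, from any state, with all actions known and all entries initially $H^2$. Let $s_i$, $Q_i$, and $V_i$ be the state and tables before step $i$, let $r_i$ be the reward at that step, and put $v_i=V_i(s_i)$. All entries stay in $[0,H^2]$, because $B+\gamma H^2\le H^2$.

The next lemma involves no probability.

**Lemma 5.2:** *Every Q-run satisfies*
$$\sum_{i=1}^nr_i\ \ge\ \frac1H\sum_{i=1}^nv_i-(N+1)H^7.$$

**Proof:** Let
$$\Phi_i=\frac1\alpha\sum_{s,a}Q_i(s,a)-\gamma v_i .$$
Since $v_i$ is one of the entries, $0\le\Phi_i\le NH^7$. Play is greedy, so the entry updated at step $i$ has value $v_i$. It changes by $\alpha(r_i+\gamma V_i(s_{i+1})-v_i)$, which is at most $\alpha H^2$ in absolute value. Hence
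$$\Phi_{i+1}-\Phi_i=r_i-\frac{v_i}H+\gamma\bigl(V_i(s_{i+1})-V_{i+1}(s_{i+1})\bigr)\le r_i-\frac{v_i}H+\alpha H^2 .$$
Sum over $i$, and use $\Phi_{n+1}-\Phi_1\ge-NH^7$ and $n\alpha H^2\le H^5$. ∎

We next show that the $v_i$ stay large. For each pair $x=(s,a)$, draw in advance $H^8$ independent successors from $P(s,\cdot,a)$, and let the $\ell$th play of $x$ use the $\ell$th of them. This does not change the distribution of the run. Each phase has its own draws.

**Lemma 5.3:** *There is an event $F_H$, determined by these draws and of probability at least $1-NH^8e^{-2H}$, on which every Q-run has $V_i(s)\ge V^*(s)-B$ for all $i$ and $s$.*

**Proof:** For a pair $x=(s,a)$ with successors $y_1,y_2,\dots$, put
$$\xi_\ell=R(s,y_\ell,a)+\gamma V^*(y_\ell)-Q^*(x),\qquad Z_0=0,\qquad Z_\ell=(1-\alpha)Z_{\ell-1}+\alpha\xi_\ell .$$
The $\xi_\ell$ are independent, have mean 0, and lie in an interval of length $BH$. Each $Z_\ell$ is a combination of them with weights in $[0,\alpha]$ whose sum is at most 1, so the squared weights sum to at most $\alpha$. By Hoeffding's inequality,
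$$\Pr(Z_\ell<-B/H)\le\exp\left(-\frac{2(B/H)^2}{\alpha(BH)^2}\right)=e^{-2H}.$$
Let $F_H$ be the event that $Z_\ell\ge-B/H$ for all pairs and all $\ell\le H^8$. A union bound gives the stated probability.

During a run, write $Z(x)$ for the value $Z_\ell$ belonging to $x$, where $\ell$ is the number of plays of $x$ so far. We claim that, on $F_H$, at all times
$$Q(x)\ge Q^*(x)+Z(x)-\gamma B\quad\text{for all }x.\tag{1}$$
This holds initially, since $H^2\ge BH$. Whenever it holds, $Q\ge Q^*-B/H-\gamma B=Q^*-B$, and so $V\ge V^*-B$. If the next step is the $\ell$th play of $x$, then
$$r+\gamma V(y_\ell)\ge Q^*(x)+\xi_\ell-\gamma B.$$
Adding $\alpha$ times this inequality to $1-\alpha$ times (1) gives (1) for the updated entry. No other entry changes. ∎

Finally, we compare $V^*$ with the benchmark. Put $\rho=\max(0,\mathrm{Opt}(M,\epsilon,T)-\epsilon)$, so that $0\le\rho\le B$.

**Lemma 5.4:** *If $H\ge T$, then $V^*(s)\ge\rho(H-T)$ for all $s$.*

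**Proof:** Let $\pi$ have $\epsilon$-return mixing time at most $T$, and let $\rho_\pi=\max(0,U_M(\pi)-\epsilon)$. Its expected total reward $W_t$ in $t$ steps from $s$ is at least $\rho_\pi(t-T)$ for every $t\ge1$. Its discounted value is $\sum_{t\ge1}(1-\gamma)\gamma^{t-1}W_t$. The weights form a probability distribution with mean $H$, so this value is at least $\rho_\pi(H-T)$. Take the supremum over $\pi$. ∎

We can now prove the main theorem. Once the discovery coins are fixed, UQ is a policy for $M$ with $a_0$ added. Part (a), with $T$ the mixing time of $M$, is the guarantee of [4, Theorem 5.2] for this policy. Part (b) gives the same guarantee for the reward actually received. Plays of $a_0$ count as steps in both parts.

**Theorem 5.5:** *Suppose that $\Psi(\infty)=\infty$. For any underlying MDP $M$, starting state $s_0\in S_0$, $\epsilon>0$, $0<\delta<1$, and $T\ge1$, let*
$$c=32+B+T+2NK_0,\qquad t_0=(256\,cB/\epsilon)^8 .$$

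*(a) With probability at least $1-\delta$ over the discovery coins, the policy $\pi$ played by UQ satisfies $U_M(s_0,\pi,t)\ge\mathrm{Opt}(M,\epsilon,T)-2\epsilon$ for all $t\ge t_0$.*

*(b) With probability at least $1-\delta$, the average of the first $t$ rewards received by UQ is at least $\mathrm{Opt}(M,\epsilon,T)-2\epsilon$ for all $t\ge t_0$.*

**Proof:** Define the *loss* of a step to be $\rho$ minus its reward, so that each step loses at most $B$. We bound the total loss of an arbitrary initial segment of phase $H$. If $H\le c$, it is at most $BH^8\le cBH^7$.

Let $H>c$, and suppose that $E$ holds. Since $H\ge|A|K_0$, the DM knows all the actions at a state before her first ordinary step there in this phase. Until that step, $V$ equals $H^2$ at that state, just as if she knew them all. As $a_0$ changes neither the state nor any existing entry, her ordinary steps form a Q-run. There are at most $|S|H$ other steps.

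If $F_H$ also holds, Lemmas 5.3 and 5.4 give $v_i/H\ge\rho-B(T+1)/H$. By Lemma 5.2, the segment loses at most
$$|S|HB+B(T+1)H^7+(N+1)H^7\le(c-1)BH^7 .$$
The event $F_H$ is independent of the discovery coins. It fails with probability at most $H^9e^{-2H}\le e^{-H}$, because $H\ge N$ and $H\ge32$. Its failure therefore adds at most $BH^8e^{-H}\le B$ to the expected loss.

Thus every initial segment of every phase $H$ loses at most $cBH^7$ in two senses: in expectation, given any discovery coins in $E$, and on every run in $E\cap\bigcap_{H>c}F_H$.

If step $t$ lies in phase $H'$, then $t\ge(H'/2)^8$. So, in both senses, the first $t$ steps lose at most
$$cB\sum_{H=1,2,4,\dots,H'}H^7\le2cB(H')^7\le256\,cB\,t^{7/8}.$$
For $t\ge t_0$ this is at most $\epsilon t$, and the average reward is at least $\rho-\epsilon\ge\mathrm{Opt}(M,\epsilon,T)-2\epsilon$.

Part (a) now follows from Lemma 5.1. For (b), note that $c\ge K_0\ge\Psi(K_0)\ge\ln(4/\delta)$. Hence the probability that $E$ or some $F_H$ with $H>c$ fails is at most $\delta/4+2e^{-c}<\delta$. ∎

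The time $t_0$ is polynomial in $|S|$, $|A|$, $T$, $1/\epsilon$, $K_0$, and $R_{\max}$. (The dependence on $R_{\max}$ is implicit in [4] and explicit in the restatement in [10].) Each step takes $O(|A|)$ arithmetic and table operations, so the computation is polynomial as well. The definition of $K_0$ now gives the rates of [4, Proposition 5.3 and Corollary 5.4].

**Corollary 5.6:** *If $\Psi(t)\ge f(t)$ for an increasing function $f$ on $[1,\infty)$ whose range includes $(0,\infty)$, then $K_0\le\lceil f^{-1}(\ln(4N/\delta))\rceil$. In particular, for constants $m_1>0$ and $m_2$, the time $t_0$ is polynomial in $|S|$, $|A|$, $T$, $R_{\max}$, $1/\epsilon$, and $1/\delta$ if $\Psi(t)\ge m_1\ln t+m_2$. It is at most exponential if $\Psi(t)\ge m_1\ln(\ln t+1)+m_2$.*

## 6 CONCLUSION

Learnability in MDPUs follows from three facts. Exploring on a fixed schedule eventually reveals every action at the states visited. A greedy learner with a constant step size earns nearly what her table predicts. A small step size keeps an optimistic table nearly optimistic. The resulting algorithm does not use $D$, $\epsilon$, $\delta$, or $T$, so a single learner meets the guarantee for all of them.

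We chose the exponents to keep the proof short. It would be interesting to know how close an equally short argument can come to the rates available when all actions are known.

## References

[1] R. I. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

[2] S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. arXiv:2102.05261, 2021.

[3] E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *NIPS*, 2001.

[4] J. Y. Halpern, N. Rong, and A. Saxena. MDPs with unawareness. In *UAI*, 2010. arXiv:1407.7191, whose numbering we follow. A longer version is arXiv:1006.2204.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

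[6] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

[7] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[8] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *AAAI*, 1993.

[9] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[10] N. Rong, J. Y. Halpern, and A. Saxena. MDPs with unawareness in robotics. In *UAI*, 2016. arXiv:2005.10381.

[11] I. Szita and A. Lőrincz. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. In *ICML*, 2009. arXiv:0904.3352.

[12] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[13] Y. Wan, A. Naik, and R. S. Sutton. Learning and planning in average-reward Markov decision processes. In *ICML*, 2021.

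[14] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[15] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020. arXiv:1910.07072.
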